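# Iterated-Logarithm Lower Bounds for Secretary and Packing Problems with Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Argue, Gupta, Molinaro and Singla (SODA 2022) gave online algorithms for Packing Integer Programs (PIPs) that withstand two kinds of corruption. One inserts adversarial items into a random order. The other increases ("augments") values drawn from known distributions. We ask how much of these guarantees survives when the two models are merged: items arrive in random order, no distribution is known, and an adversary who sees the past may raise each arriving value. The algorithm collects the raised values and is compared with the original ones.

Raising values hurts, even if no item is inserted. For picking one of $n$ items, the optimal competitive ratio against the second-highest original value is $\Theta(\log\log n)$. Against the $(k+1)$-st highest it is $\Theta(\ell_k)$, where $\ell_k$ is the $2k$-fold iterated logarithm of $n$, truncated below at $2$. The constants do not depend on $k$.

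For PIPs with $d$ constraints, take as benchmark the optimum without the $k$ most valuable items. A constant ratio then needs budget $\Omega(\ell_k)$, and for fixed $k\ge1$ and $\varepsilon$, budget $O(\log d+\ell_k)$ gives a $(1-\varepsilon)$-approximation. When large items carry only an $\varepsilon$-fraction of the optimum, budget $\Omega(\log^* n)$ is still necessary, and for fixed $\varepsilon$, budget $O(\log d+\log^* n)$ gives a $(1-O(\varepsilon))$-approximation. Our algorithms are explicit and also tolerate inserted items. Our lower bounds use augmentations and do not apply to the model with insertions alone.

## 1 Introduction

In an online *packing integer program* (PIP), $n$ items arrive one at a time, each with a value and a column in $[0,1]^d$. We must accept or reject each item on arrival, and the accepted columns may add up to at most $B$ in every coordinate. If the order is uniformly random and no single item is too valuable, a budget logarithmic in $d$ allows near-optimal solutions, however large $n$ is [KRTV14, AD15, GM16]. The secretary problem is the case of one constraint, unit sizes and $B=1$.

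Two models test whether such results depend too heavily on their stochastic assumptions.

- In the *Byzantine secretary* model [BGSZ20, KM20], the *green* items arrive at random times, and an adversary adds *red* items at times of its choice.
- In the *prophet-with-augmentations* model [ISW20], values are drawn from known distributions, and an adversary may raise each value as it arrives.

Argue, Gupta, Molinaro and Singla [AGMS22] showed that one technique gives constant-competitive algorithms for large-budget PIPs in both models. Ghuge, Singla and Wang [GSW25] later obtained $(1-\varepsilon)$-approximations in both, again with one technique. This suggests that a common generalization might come for free. Moreover, the Byzantine bounds of [AGMS22] contain slowly growing functions of $n$, such as a factor $\log\log n$ in the budget and a ratio $O(\log^* n)$ for a single item. Such terms could be artifacts of the proofs.

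> *Can an algorithm for random order be made robust to augmentations? If so, can its guarantees be made independent of $n$?*

We study these questions in the *secretary-with-augmentations* model, which is the Byzantine model together with the augmenting adversary of [AGMS22, §4]. Green items have fixed *base values* and arrive at random times. The adversary sees the past but not the future, and may show any value that is at least the base value. The algorithm earns the shown values and competes against the base values. (See §2.1 for the definition.) We show that a dependence on $n$ is unavoidable in this model, and we determine it.

### 1.1 Our Results

Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the green base values. Let $\mathrm{OPT}_k$ be the fractional optimum of the green items, at base values, after the $k$ most valuable ones are deleted. The benchmarks of [AGMS22] are $\mathrm{OPT}_0$ and $\mathrm{OPT}_1$. With logarithms to base $2$, define
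$$\ell_0:=n,\qquad \ell_{k+1}:=\max\{2,\ \log\log \ell_k\}.$$
All our results are in the secretary-with-augmentations model.

**The Lower Bound.** Our main result needs no red items and only one constraint.

**Theorem 1.1 (Lower Bound).** *Let $0\le k<n$. For every randomized algorithm that picks at most $B$ items, there are an instance and an adversary such that*
$$\mathbb E[\mathrm{Alg}]\ \le\ \frac{160\,B}{\ell_k}\cdot v .$$
*All items are green and have unit size. Exactly $k+1$ of them have base value $v>0$, and the rest have base value $0$. The adversary ignores the algorithm's decisions. If all base and shown values must be integers in $[0,n]$, the statement holds with $\ell_{k+1}$ in place of $\ell_k$.*

**A Single Item.** For $B=1$ the bound is tight for every $k$.

**Theorem 1.2 (Single-Item Value Maximization).** *For all $0\le k<n$, the best guarantee for picking one item is expected value $\Theta(1/\ell_k)\cdot v_{(k+1)}$. The hidden constants are absolute.*

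So the competitive ratio against $v_{(2)}$ is $\Theta(\log\log n)$, and the $O(\log^* n)$ ratio of [AGMS22, Theorem 1.5] does not survive augmentations. Each further deleted item removes exactly two logarithms. A constant ratio is possible if and only if $k\ge\frac12\log^* n-O(1)$.

The probability version fails completely. Without augmentations, an item of value at least $v_{(2)}$ can be picked with probability $\Omega(1/\log n)$ [AGMS22, Theorem 1.4]. With them, a random guess is optimal up to a constant factor.

**Theorem 1.3 (Single-Item Probability Maximization).** *No algorithm guarantees picking an item of shown value at least $v_{(2)}$ with probability greater than $9/n$.*

**Packing Integer Programs.** As in [AGMS22], a *rough estimate* is a number within a factor $n$ of $\mathrm{OPT}_0$. We call an instance *$\varepsilon$-smooth* if the green items of base value above $\mathrm{OPT}_0/B$ have total base value at most $\varepsilon\,\mathrm{OPT}_0$.

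**Corollary 1.4 (Necessary Budgets).** *Already for $d=1$ and no red items, guaranteeing a fixed constant fraction of the benchmark requires:*

1. *$B=\Omega(\ell_k)$ for the benchmark $\mathrm{OPT}_k$, where $k<n$;*
2. *$B=\Omega(\log\log n)$ for $\mathrm{OPT}_0$, even given a rough estimate;*
3. *$B\ge\frac12\log^* n-O(1)$ for $\mathrm{OPT}_0$ on $0$-smooth instances, even given a rough estimate.*

Item 1 with $k=1$, item 2 and item 3 are the three settings of Theorems 1.1 and 1.2 of [AGMS22]. We match the dependence on $n$ in items 1 and 3.

**Theorem 1.5 (Sufficient Budgets).** *Let $\varepsilon\in(0,\frac1{10}]$. There are algorithms, which need no estimate and allow any number of red items, with the following guarantees.*

1. *For $k\ge1$: expected value $(1-O(\varepsilon))\,\mathrm{OPT}_k$ whenever $B\ge C_{k,\varepsilon}(\log d+\ell_k)$. Here $C_{k,\varepsilon}$ depends only on $k$ and $\varepsilon$.*
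2. *On $\varepsilon$-smooth instances: expected value $(1-O(\varepsilon))\,\mathrm{OPT}_0$ whenever $B\ge C\varepsilon^{-3}(\log(d/\varepsilon)+\log^* n)$. Here $C$ is an absolute constant.*

For fixed $k\ge 1$ and $d$, the achievable fraction of $\mathrm{OPT}_k$ is therefore $o(1)$ when $B=o(\ell_k)$ and $1-o(1)$ when $B=\omega(\ell_k)$. We do not claim that the dependence on $\varepsilon$ is optimal, and we have not optimized constants.

The algorithms apply in particular to the plain Byzantine model. There, Theorem 1.5(1) with $k=1$ replaces the polylogarithmic dependence on $n$ in [AGMS22, Theorem 1.1] by $\log\log n$. The lower bounds do not carry over to that model, because they let the shown value of a green item depend on earlier arrivals.

### 1.2 Our Techniques

**Hiding valuable items.** Suppose the algorithm knows $v$ up to a factor $U$, so that about $\log U$ scales remain possible. We show that the adversary can hide one valuable item among $\Omega(\log\log U)$ cheap decoys. The decoys reveal the scale a few bits at a time, and each of them looks as if it could be the valuable item.

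Once the valuable item is shown, however, the scale is exposed. The adversary limits this damage by inflating the item. An item hidden among $h$ decoys can be inflated by a factor almost $h$ without helping the algorithm in expectation. The algorithm then knows $v$ only up to a factor of about $h$, so the next valuable item can be hidden among $\log\log h$ decoys. Each valuable item thus costs the adversary two logarithms.

**Finding them.** Our algorithm reverses this argument. A weighted binary search over $L$ scales *marks* $O(\log L)$ items, and it probably marks one of value at least $v$. If some marked item is heavily inflated, then a random marked item has large expected value. Otherwise the largest marked value is a good estimate of $v$, and it starts the next search.

For PIPs, the same procedure gives an upper estimate of the relevant item values. We use it as the weight of a logarithmic barrier that sets resource prices. These prices tolerate an error in the estimate that is exponential in $\varepsilon^2B$.

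### 1.3 Further Related Work

Adversaries that make only "helpful" changes come from semi-random graph models [BS95, FK01]. Augmentations were introduced in [ISW20], where known distributions allow ratio $2$ for a single item. To our knowledge they have not been studied in the secretary setting. Other models with inserted items appear in [KM20, GKRS20].

The closest earlier results are those of [BGSZ20, AGMS22, GSW25]. The last of these treats insertions and augmentations separately, with budget $\varepsilon^{-2}$ times a polylogarithm of $nd/\varepsilon$. Even without corruptions, a $(1-\varepsilon)$-approximation of $\mathrm{OPT}_0$ needs $B=\Omega(\varepsilon^{-2}\log d)$ [AWY14].

We use several known ideas.

- Hiding the best green item in an increasing sequence is due to [BGSZ20, Observation A.1]. That argument concerns $v_{(1)}$ only.
- Tower-sized value ranges are used to conceal information in [GST22].
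- The alternative "gain value or sharpen the estimate" underlies the $\log^* n$ algorithms of [BGSZ20, AGMS22].
- Our search combines the threshold halving of [AGMS22, §3] with a weighted-majority potential [LW94].
- Our prices are a barrier version of exponential pricing [AAP93, GSW25]. We analyze them by the usual split into revenue and utility [FGL15].

## 2 Lower Bounds for Secretary-with-Augmentations

### 2.1 Model and Notation

An instance has $n\ge2$ items. Item $e$ has a color, a column $a_e\in[0,1]^d$ and a base value $v_e\ge0$. Red items have base value $0$ and arrival times fixed by the instance. Each green item arrives at an independent uniform time $t_e\in[0,1]$.

When $e$ arrives, the adversary chooses a *shown value* $c_e\ge v_e$. The choice may depend on the instance, on the identities and times of the arrivals so far (including $e$), on the algorithm's earlier decisions, and on private coins.

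The algorithm knows $n$, $d$ and the integer $B\ge1$. It sees $(t_e,a_e,c_e)$ and decides immediately. It must respect the budget on every input, and its value $\mathrm{Alg}$ is the sum of $c_e$ over the items it picks. The *value* of an item means its shown value unless we say otherwise.

We set $v_{(j)}=0$ if there are fewer than $j$ green items. The benchmark is
$$\mathrm{OPT}_k:=\max\Big\{\sum_e v_ex_e\ :\ \sum_e a_ex_e\le B\cdot\mathbf 1,\ \ 0\le x_e\le1\Big\},$$
where $e$ ranges over the green items other than the top $k$, with ties broken in a fixed way. On our lower-bound instances this equals the integral optimum. Appendix A lists the standard probabilistic facts that we use.

### 2.2 Hiding a Single Item

The first lemma produces a secret $X$ and a sequence of decoys that never exceed it. At every step, the secret could be presented in place of the next decoy.

**Lemma 2.1 (Decoys).** *For every $N\ge1$ there are jointly distributed $X\in\{0,\dots,2^{6N}-1\}$ and $Y_1,\dots,Y_N\in\{-\infty,0,\dots,2^{6N}-1\}$ such that:*

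1. *For every $j$ and every function $f\ge0$,*
$$\mathbb E f(Y_1,\dots,Y_{j-1},X)\le 2\,\mathbb E f(Y_1,\dots,Y_{j-1},Y_j).$$
2. *Always $Y_j\le X$ for all $j$. With probability at least $1-e^{-N}$, all these inequalities are strict.*

*Proof.* Let $\xi$ be an infinite string of fair bits. Cut it after every $0$, so that $\xi=1^{\zeta_1}0\,1^{\zeta_2}0\cdots$. The $\zeta_j$ are independent, with $\Pr[\zeta_j=i]=2^{-i-1}$. Let $X$ be the integer whose binary digits are the first $6N$ bits of $\xi$.

If $\zeta_j=0$, set $Y_j=-\infty$. Otherwise, form a string $\xi^j$ from the first $j-1$ blocks of $\xi$, then the block $1^{\zeta_j-1}0$, and then fresh fair bits. Let $Y_j$ be the integer given by the first $6N$ bits of $\xi^j$.

For (1), condition on the first $j-1$ blocks and on the fresh bits used for $Y_1,\dots,Y_{j-1}$. This fixes those decoys, and the rest of $\xi$ still consists of fair bits. The event $\zeta_j\ge1$ has probability $\frac12$. Given this event, $\zeta_j-1$ has the original law of $\zeta_j$, so the rest of $\xi^j$ also consists of fair bits. Thus, on an event of conditional probability $\frac12$, the decoy $Y_j$ has the conditional law of $X$. This gives (1).

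For (2), the strings $\xi$ and $\xi^j$ first differ inside block $j$ of $\xi$, where $\xi$ has a $1$ and $\xi^j$ has a $0$. Hence $Y_j\le X$. All the inequalities are strict if the first $N$ blocks fit into $6N$ bits. This fails only if those bits contain fewer than $N$ zeros, which has probability at most $e^{-4N/3}$ by Fact A.3. ∎

### 2.3 The Instance

Let $g:=k+1$, and call the $g$ items of base value $v$ *special*. Fix an integer $T\ge1$, which will be roughly the ratio that we prove. Set $W_0:=1$, and for $m\ge1$ define
$$h_m:=2^mT\,W_{m-1},\qquad N_m:=m\,h_m,\qquad W_m:=W_{m-1}\cdot h_m^{\,2^{6N_m}} .$$

**Claim 2.2.** *If $16T\le\ell_j$, then $N_{j+1}\le n$.*

*Proof.* The definitions give $h_{m+1}=2h_m^{1+2^{6N_m}}$, so $N_{m+1}\le4N_m^{1+2^{6N_m}}$. Since $N_m\ge2$,
$$\log(8N_{m+1})\le5+(1+2^{6N_m})\log N_m\le2^{8N_m}.$$
Thus $\log\log(8N_{m+1})\le8N_m$. Also $8N_1=16T\le\ell_j$. As $\ell_j>2$, it equals the $2j$-fold logarithm of $n$, and induction gives $8N_{j+1}\le n$. ∎

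Assume that $N_g\le n$. For $m=1,\dots,g$, independently draw $(X_m,Y_{m,1},\dots,Y_{m,N_m})$ from Lemma 2.1 with $N=N_m$. The special items have base value
$$v:=\prod_{m=1}^g h_m^{X_m}.$$
For a *label* $y$, define
$$\mathrm{val}_m(y):=W_{m-1}\cdot h_m^{\,y}\cdot\prod_{i>m}h_i^{X_i},$$
with $\mathrm{val}_m(-\infty)=0$. This function does not depend on $X_1,\dots,X_m$. Since $1\le\prod_{i<m}h_i^{X_i}\le W_{m-1}$, we have
$$v\le\mathrm{val}_m(X_m)\le W_{m-1}\,v,\qquad\text{and}\qquad \mathrm{val}_m(y)\le\frac{W_{m-1}}{h_m}\,v\quad\text{for } y<X_m. \tag{1}$$

The adversary runs phases $g,g-1,\dots,1$. Phase $m$ begins when exactly $m$ special items are still to come, and it ends with the arrival of the next one.

> **Adversary, phase $m$**
> 1. If fewer than $N_m$ items remain, *give up*: show base values from now on.
> 2. Otherwise choose $N_m$ *probes*: the $m$ remaining special items, and the $N_m-m$ other remaining items of smallest index.
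> 3. Show $0$ for every item that is not a probe.
> 4. If the $j$-th probe to arrive is not special, show $\mathrm{val}_m(Y_{m,j})$.
> 5. If it is special, show $\mathrm{val}_m(X_m)$ and end the phase.

After the last phase it shows zeros. By (1), this adversary never lowers a value. It uses neither future arrivals nor the algorithm's decisions.

### 2.4 Analysis

**Lemma 2.3.** *Condition on the history before phase $m$, and suppose the adversary has not given up. Then the algorithm picks the special item that ends the phase with probability at most $2B/h_m$.*

*Proof.* Condition further on the algorithm's coins, on the draws of the earlier phases, on the set of all arrival times, and on which of these times belong to probes. The probes still arrive in uniformly random order. Let $J$ be the rank, in this order, of the first special probe. Then $\Pr[J=j]\le m/N_m=1/h_m$ for every $j$, and $J$ is independent of $(X_m,Y_{m,1},\dots,Y_{m,N_m})$.

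Let $A_j(y_1,\dots,y_j)\in\{0,1\}$ indicate whether the algorithm picks the $j$-th probe when the first $j$ probes show $\mathrm{val}_m(y_1),\dots,\mathrm{val}_m(y_j)$ and the other items since the start of the phase show $0$. Under our conditioning this is a fixed function. The algorithm respects its budget on every input, so $\sum_jA_j(y_1,\dots,y_j)\le B$ for every sequence of labels. By Lemma 2.1(1), the probability of picking the special item is
$$\sum_j\Pr[J=j]\ \mathbb E A_j(Y_{m,1},\dots,Y_{m,j-1},X_m)\ \le\ \frac2{h_m}\,\mathbb E\sum_jA_j(Y_{m,1},\dots,Y_{m,j})\ \le\ \frac{2B}{h_m}.\qquad∎$$

*Proof of Theorem 1.1.* We bound $\mathbb E[\mathrm{Alg}/v]$ phase by phase.

By (1) and Lemma 2.3, the special item of phase $m$ contributes at most $2BW_{m-1}/h_m$. The algorithm picks at most $B$ decoys in the phase. By (1) and Lemma 2.1(2), they contribute at most
$$BW_{m-1}\big(1/h_m+e^{-N_m}\big)\le 2BW_{m-1}/h_m.$$
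So phase $m$ contributes at most $4BW_{m-1}/h_m=4B/(2^mT)$, and all phases together contribute at most $4B/T$.

The adversary does not give up in phase $g$. If it gives up later, then some special item is among the last $N_{g-1}$ arrivals. Since $h_g\ge TW_{g-1}\ge TN_{g-1}$, this has probability at most
$$gN_{g-1}/n\le N_{g-1}/h_g\le1/T.$$
The algorithm then gains at most $Bv$ more. In total, $\mathbb E[\mathrm{Alg}/v]\le5B/T$. Hence some fixed outcome of the adversary's draws, and so some fixed $v$, satisfies $\mathbb E[\mathrm{Alg}]\le 5Bv/T$.

If $\ell_k\ge16$, take $T=\lfloor\ell_k/16\rfloor\ge\ell_k/32$. Claim 2.2 gives $N_g\le n$, and the first statement follows. If $\ell_k<16$, the statement holds with $v=1$ and no augmentations.

For the second statement, use $\ell_{k+1}$ in the same way. Claim 2.2 now gives $N_{g+1}\le n$. All values are integers, and they are at most $W_g\le N_{g+1}\le n$. ∎

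*Proof of Corollary 1.4.* Item 1 follows because $\mathrm{OPT}_k=v$ on the instance of Theorem 1.1.

For the other two items, use the version with values in $[0,n]$. Then $\mathrm{OPT}_0\in[1,n^2]$, so the number $n$ is always a valid rough estimate and gives no information. Taking $k=0$ gives $\mathbb E[\mathrm{Alg}]\le160B\cdot\mathrm{OPT}_0/\ell_1$, which proves item 2.

For item 3, we may assume $B\le n$, and we take $k=B-1$. Then $\mathrm{OPT}_0=Bv$, the instance is $0$-smooth, and $\mathbb E[\mathrm{Alg}]\le160\,\mathrm{OPT}_0/\ell_B$. A constant fraction requires $\ell_B=O(1)$, that is, $2B\ge\log^* n-O(1)$. ∎

*Proof of Theorem 1.3.* Use two special items, and let every remaining item be a probe in both phases. Draw both secrets from Lemma 2.1 with $N=n$. Define $v$ and $\mathrm{val}_m$ as before, but with $h_1=2$, $W_1=2^{2^{6n}}$ and $h_2=2W_1$. By (1), all decoys have value at most $v/2$, except with probability $2e^{-n}$.

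The proof of Lemma 2.3 shows that the first special item is picked with probability at most $4/n$. If $j$ items remain after it, the second is picked with probability at most $2/j$. Exactly $j$ items remain with probability $2j/(n(n-1))$, for $1\le j\le n-1$, so the second special item is also picked with probability at most $4/n$. The total is at most $8/n+2e^{-n}\le9/n$. Finally, fix the adversary's draws by averaging. ∎

## 3 Secretary-with-Augmentations for a Single Item

We now show that two logarithms per deleted item is the right rate. Our procedures only *mark* items, and a separate rule decides which marked items to pick. Throughout, $k\ge1$, and $Q\ge18$ is an integer accuracy parameter.

### 3.1 Algorithm for a Single Interval

The basic procedure runs on a time interval $I$ of length $w$. It is given a finite set $\Theta$ of positive *levels* and a parameter $\delta\in(0,1)$. Write $A:=\ln|\Theta|+Q$.

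> **Algorithm 1: Search$(I,\Theta,\delta)$**
> 1. Give every level weight $1$. At all times, the threshold $\tau$ is the smallest level such that the levels up to and including $\tau$ carry at least a $\delta$-fraction of the total weight.
> 2. As time passes, the weight of each level strictly below $\tau$ grows at exponential rate $A/(\delta w)$.
> 3. When an item of value at least $\tau$ arrives, mark it, and halve the weights of the levels up to and including $\tau$.
> 4. Stop after $\lceil4A/\delta\rceil$ marks.

Between marks the threshold can only move down, so the process is well defined. An item faces the threshold in force just before it arrives.

Fix $\theta\in\Theta$. Call a time $t\in I$ *$\theta$-bad* if both of the following hold just before $t$:

- fewer than $Q$ items of value at least $\theta$ have been marked;
- the procedure has stopped, or its threshold is above $\theta$.

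So if an item of value at least $\theta$ arrives at a time that is not $\theta$-bad, then either it is marked or $Q$ such items were marked earlier.

**Lemma 3.1.** *On every input and for every $\theta\in\Theta$, the $\theta$-bad times have measure at most $2\delta w$.*

*Proof.* Consider any moment, up to the stop, at which fewer than $Q$ items of value at least $\theta$ have been marked. Let $N$ be the total number of marks so far. Let $s$ be the time spent so far with $\tau>\theta$.

The levels strictly below $\tau$ carry less than a $\delta$-fraction of the weight, so the total weight grows at rate at most $A/w$. Each mark multiplies it by at most $1-\delta/2$. Hence the total weight is at most $|\Theta|\,e^{A-\delta N/2}$.

The weight of $\theta$ is halved only when an item of value at least $\theta$ is marked. So this weight exceeds $e^{As/(\delta w)-Q}$. Comparing the two bounds gives
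$$\frac{As}{\delta w}+\frac{\delta N}2\ <\ \ln|\Theta|+A+Q\ =\ 2A .$$
Thus $N<4A/\delta$, so the procedure has not stopped. Also $s<2\delta w$. ∎

### 3.2 A Ladder of Searches

The ladder has *rungs* $k+1,k,\dots,1$, which run in parallel. Rung $m$ is responsible for the $m$-th from last of $k+1$ valuable items. It chooses its levels from the marks of rung $m+1$. Define
$$q_m:=Qm^2,\qquad w_m:=\frac1{(k+1)q_m},\qquad H_{k+1}:=q_{k+1}^{10}\,n,\qquad H_m:=q_m^{10}\log\log H_{m+1}.$$
The *grid* is the set of integer powers of $1+1/Q$.

> **Algorithm 2: Ladder$(k,Q,b)$**, for an integer allowance $b\ge1$
> 1. Rung $k+1$ marks every item.
> 2. Rung $m\le k$ cuts $(0,1]$ into left-open *slots* of length $w_m$. The last $q_m^3$ slots are *active* (all of them, if there are fewer).
> 3. At the start of an active slot $I$, let $M$ be the largest value marked so far by rung $m+1$, or $0$ if there is none. If $M>0$, rung $m$ runs Search$(I,\Theta,q_m^{-5})$. Here $\Theta$ consists of the $Q\lceil3\log H_{m+1}\rceil$ largest grid points that are at most $M$.
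> 4. For each mark of rung $m$, toss a coin that shows heads with probability $p_m:=\min\{1,\ b/(q_mH_m)\}$. Pick an item if one of its coins shows heads and the ladder has picked fewer than $b$ items.

Since $(1+1/Q)^Q\ge2$, the set $\Theta$ in step 3 contains every grid point $\theta$ with $\theta\le M<H_{m+1}^3\theta$.

### 3.3 Analysis

**Lemma 3.2 (Few Marks).** *Rung $m$ marks at most $H_m$ items, and $H_m\le q_m^{11}\ell_{k+1-m}$. In particular, $H_1\le Q^{11}\ell_k$.*

*Proof.* Both claims are clear for $m=k+1$. For $m\le k$, each search has
$$A\le\ln(4Q\log H_{m+1})+Q\le3Q\log\log H_{m+1}.$$
So the rung makes at most $q_m^3\cdot13Q\,q_m^5\log\log H_{m+1}\le H_m$ marks.

For the second claim, use downward induction on $m$, together with $q_{m+1}\le4q_m$ and $\ell_{k-m}\ge2$:
$$\log\log H_{m+1}\le\log\big(1+11\log(4q_m)\big)+\log\log\ell_{k-m}\le q_m+\ell_{k+1-m}\le q_m\,\ell_{k+1-m}.\qquad∎$$

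The next lemma is the main step. A single item needs only the case $r=1$; we use larger $r$ in §4.

**Lemma 3.3 (Ladder).** *Let $1\le r\le Q$ and suppose $v_{(k+r)}>0$. Let $\theta$ be $v_{(k+r)}$ rounded down to the grid. Let $s_1<\dots<s_{k+r}$ be the arrival times of the top $k+r$ green items. With probability at least $1-7r/Q$, for every $j\le r$ one of the following has happened by time $s_{k+j}$:*

- *(a) some rung $m\ge2$ has marked an item of value at least $H_m^3\theta$;*
- *(b) rung $1$ has marked $j$ items of value at least $\theta$.*

*Proof.* Call these $k+r$ items *good*. Let $\sigma_m:=s_{k+2-m}$, so that $\sigma_{k+1}=s_1$ and $\sigma_1=s_{k+1}$. For each $m\le k$ we exclude three events.

*First, that $\sigma_m$ is not in an active slot of rung $m$.* This requires $1-\sigma_m\ge q_m^3w_m=q_m^2/(k+1)$. By Fact A.2,
$$\mathbb E[1-\sigma_m]=\frac{m+r-1}{k+r+1}\le\frac{mr}{k+1}.$$
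By Markov's inequality, the probability is at most $mr/q_m^2\le r/q_m$.

*Second, that $\sigma_m-\sigma_{m+1}\le w_m$ or $1-s_{k+r}\le w_m$.* By Fact A.2, the probability is at most $2(k+r)w_m\le2r/q_m$.

*Third, that a good item arrives during $(\sigma_{m+1},1-w_m]$ at a time that is $\theta$-bad for a search of rung $m$ having $\theta$ as a level.* Whether a time $t$ has this property is determined by the history before $t$. By Lemma 3.1, such times always have total measure at most
$$q_m^3\cdot2q_m^{-5}w_m=2w_m/q_m^2.$$
At most $m+r-1\le mr$ good items remain after $\sigma_{m+1}$. Up to time $1-w_m$, each of them arrives at rate at most $1/w_m$. By Fact A.1, the probability is at most $2mr/q_m^2\le r/q_m$.

The total excluded probability is at most $\sum_m4r/(Qm^2)\le7r/Q$. Suppose no excluded event occurs. Fix $j\le r$, and suppose (a) has not happened by time $s_{k+j}$.

We show by downward induction that rung $m$ marks an item of value at least $\theta$ by time $\sigma_m$. This is clear for rung $k+1$. Assume it for rung $m+1$, and consider a good item that arrives in $[\sigma_m,s_{k+j}]$. Its slot on rung $m$ is active and starts after $\sigma_{m+1}$. At the start of that slot, $M\ge\theta$ by induction, and $M<H_{m+1}^3\theta$ because (a) has not happened. So $\theta$ is a level of the search in that slot, and the item's arrival time is not $\theta$-bad. The item has value at least $\theta$. Hence either it is marked, or rung $m$ has already marked $Q$ items of value at least $\theta$.

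Applying this to the item that arrives at $\sigma_m$ completes the induction. For $m=1$, apply it to the $j$ items that arrive at $s_{k+1},\dots,s_{k+j}$. Since $j\le Q$, we get (b). ∎

It remains to turn marks into value. Let $\pi_e$ be the conditional probability that the ladder picks $e$, given everything that happens before the coins of $e$ are tossed. The algorithm can compute $\pi_e$. If $y_e\ge0$ is also determined before these coins, then
$$\mathbb E\sum_{e\text{ picked by the ladder}}y_e=\mathbb E\sum_e\pi_ey_e. \tag{2}$$

Call a run *calm* if fewer than $b$ coins show heads. By Lemma 3.2, the expected number of heads is at most $\sum_mb/q_m\le2b/Q$. So a run is calm with probability at least $1-2/Q$. In a calm run the allowance is never used up, and therefore
$$\pi_e\ge p_m\ge\frac1{q_mH_m}\qquad\text{for every item $e$ marked by rung } m. \tag{3}$$

*Proof of Theorem 1.2.* The impossibility is Theorem 1.1 with $B=1$. For $k=0$, picking a uniformly random item earns at least $v_{(1)}/n$.

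For $k\ge1$, run Ladder$(k,18,1)$. We may assume $v_{(k+1)}>0$. With probability at least $1-9/Q=\frac12$, the run is calm and the conclusion of Lemma 3.3 holds for $r=1$. By (3), some item then has $\pi_ec_e\ge H_m^2\theta/q_m\ge\theta$ in case (a), or $\pi_ec_e\ge\theta/(QH_1)$ in case (b). Since $\theta\ge v_{(k+1)}/2$, identity (2) and Lemma 3.2 give
$$\mathbb E[\mathrm{Alg}]\ge\frac{v_{(k+1)}}{4Q^{12}\,\ell_k}.\qquad∎$$

## 4 Secretary-with-Augmentations for Packing Integer Programs

We now prove Theorem 1.5. The ladder receives an $\varepsilon$-fraction of the budget. It collects the few most valuable items, and it supplies a scale $V$ for a pricing procedure that collects the rest.

### 4.1 Algorithm

Given $V>0$, define
$$\varphi(z):=-\frac V\varepsilon\ln\big(1-e^{\varepsilon(z-\varepsilon B)}\big)\quad\text{for }z<\varepsilon B,$$
and $\varphi(z):=\infty$ otherwise. For a vector $z$, let $\Phi(z):=\sum_{i=1}^d\varphi(z_i)$. Let $\rho:=(1-2\varepsilon)B$.

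> **Algorithm 3: AugmentedPIP$(k,Q,\varepsilon)$**
> 1. Run Ladder$(k,Q,\lfloor\varepsilon B\rfloor)$ throughout $[0,1]$.
> 2. At time $\varepsilon$, set $U:=\sum_{e:\,t_e\le\varepsilon}\pi_ec_e$ and $V:=2QH_1U$. If $V=0$, skip the remaining steps.
> 3. From time $\varepsilon$ on, maintain a vector $z\in\mathbb R^d_{\ge0}$, initially $0$. Every positive coordinate of $z$ decreases at rate $\rho$.
> 4. *Offer* each later item $e$ that the ladder does not pick the price $P_e:=\Phi(z+a_e)-\Phi(z)$. If $c_e\ge P_e$, pick it and add $a_e$ to $z$.

The barrier keeps every $z_i$ below $\varepsilon B$. So step 4 uses at most $\varepsilon B+\rho=(1-\varepsilon)B$ of each resource. The ladder uses at most $\varepsilon B$, so the solution is always feasible.

### 4.2 Analysis of the Prices

Let $\lambda(t)$ be the gradient of $\Phi$ at the state just before time $t$. We first show that prices are almost linear for the items that matter.

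**Lemma 4.1.** *If $e$ is offered and $v_e\le V$, then*
$$(c_e-P_e)^+\ge\big(v_e-(1+3\varepsilon)\langle\lambda(t_e),a_e\rangle\big)^+.$$

*Proof.* Write $\lambda=\lambda(t_e)$ and $a=a_e$. We may assume that the right side is positive. Then $a_i\lambda_i\le V$ for every $i$. Put $y:=e^{\varepsilon(z_i-\varepsilon B)}$, so that $\lambda_i=Vy/(1-y)$, and let
$$\eta:=(e^{\varepsilon a_i}-1)\frac y{1-y}\ \le\ (1+\varepsilon)\,\varepsilon\,\frac{a_i\lambda_i}V\ \le\ (1+\varepsilon)\varepsilon.$$
Since $\eta<1$, we have $z_i+a_i<\varepsilon B$. Using $\varepsilon\le\frac1{10}$,
$$\varphi(z_i+a_i)-\varphi(z_i)=-\frac V\varepsilon\ln(1-\eta)\le\frac V\varepsilon\cdot\frac\eta{1-\eta}\le(1+3\varepsilon)\,a_i\lambda_i .$$
Sum over $i$ and use $c_e\ge v_e$. ∎

For the analysis, fix an integer $K$ and a number $Z\ge\mathrm{OPT}_K$. Let $x$ be an optimal solution for $\mathrm{OPT}_K$, extended by zeros. Its support has base values at most $v_{(K+1)}$. We assume that, for a large absolute constant $C_0$,
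$$B\ge C_0\,\varepsilon^{-3}\log(d/\varepsilon)\qquad\text{and}\qquad 2QH_1Bd\le\varepsilon\,(e^{\varepsilon^2B}-1). \tag{4}$$

Define the event $\mathcal E:=\{V\ge v_{(K+1)}\text{ and }U\le Z\}$, which is determined at time $\varepsilon$. Let $\mathrm{Alg}_{\rm price}$ be the value collected in step 4. Let $S$ be the set of items that the ladder picks after time $\varepsilon$.

**Lemma 4.2 (Value of Pricing).** *Under (4),*
$$\mathbb E\Big[\mathrm{Alg}_{\rm price}+\sum_{e\in S}x_ev_e\Big]\ \ge\ \Pr[\mathcal E]\cdot\mathrm{OPT}_K-11\varepsilon Z.$$

*Proof.* We may assume $\mathrm{OPT}_K>0$, so that $V>0$ on $\mathcal E$. The quantity in the expectation is nonnegative, and we bound it from below on $\mathcal E$. The value $\mathrm{Alg}_{\rm price}$ is the sum of the prices paid plus the sum of $(c_e-P_e)^+$ over the offered items.

*Revenue.* Each purchase raises $\Phi$ by its price. Between purchases, $\Phi$ falls at rate $\rho\sum_{i:z_i>0}\lambda_i$. Its final value is at least its initial value. So the prices paid add up to at least
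$$\rho\int_\varepsilon^1\|\lambda(t)\|_1\,dt-Bd\,\varphi'(0).$$
Here $\varphi'(0)=V/(e^{\varepsilon^2B}-1)$. On $\mathcal E$ we have $V\le2QH_1Z$, so (4) gives $Bd\,\varphi'(0)\le\varepsilon Z$.

*Utility.* Let
$$y_e(t):=x_e\big(v_e-(1+3\varepsilon)\langle\lambda(t),a_e\rangle\big)^+\le x_ev_e.$$
Every item that arrives after time $\varepsilon$ is either offered or in $S$. So on $\mathcal E$, Lemma 4.1 gives
$$\sum_{e\text{ offered}}(c_e-P_e)^++\sum_{e\in S}x_ev_e\ \ge\sum_{e:\,t_e>\varepsilon}y_e(t_e).$$

Adding revenue and utility and applying Fact A.1, the expectation in the lemma is at least
$$\int_\varepsilon^1\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\rho\|\lambda(t)\|_1+\frac1{1-t}\sum_{e:\,t_e\ge t}y_e(t)\Big)\Big]dt\ -\ \varepsilon Z. \tag{5}$$
The expression in parentheses is nonnegative.

Fix $t\in(\varepsilon,1-\varepsilon]$. Let $\mathcal G_t$ be the event that
$$\sum_{e:\,t_e\ge t}x_ea_e\le(1+\varepsilon)(1-t)B\cdot\mathbf 1.$$
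Let $\kappa:=\frac{1-2\varepsilon}{(1+\varepsilon)(1+3\varepsilon)}$, which lies in $[1-6\varepsilon,1]$. On $\mathcal G_t$, multiply each $y_e(t)$ by $\kappa$ and drop the positive part. This gives
$$\rho\|\lambda(t)\|_1+\frac1{1-t}\sum_{e:\,t_e\ge t}y_e(t)\ \ge\ \frac\kappa{1-t}\sum_{e:\,t_e\ge t}x_ev_e.$$
So the integrand of (5) is at least $\kappa\sum_ex_ev_e\Pr[\mathcal E\cap\mathcal G_t\mid t_e\ge t]$, where the sum is over green items.

Given $t_e>\varepsilon$, the time $t_e$ is independent of the history up to $\varepsilon$. Hence
$$\Pr[\mathcal E\mid t_e\ge t]=\Pr[\mathcal E\mid t_e>\varepsilon]\ge\Pr[\mathcal E]-\varepsilon.$$
In each coordinate of the sum defining $\mathcal G_t$, item $e$ contributes at most $1\le\varepsilon(1-t)B/2$. The other items contribute independent terms in $[0,1]$ of total mean at most $(1-t)B$. By Fact A.3 and (4),
$$\Pr[\neg\mathcal G_t\mid t_e\ge t]\le d\,e^{-\varepsilon^3B/12}\le\varepsilon.$$
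Therefore (5) is at least $(1-2\varepsilon)\,\kappa\,(\Pr[\mathcal E]-2\varepsilon)^+\,\mathrm{OPT}_K-\varepsilon Z$. Since $\mathrm{OPT}_K\le Z$, the lemma follows. ∎

### 4.3 Combining the Two Procedures

Lemma 4.2 credits the prices with some value that the ladder collects. We subtract that credit from the ladder by defining
$$\Psi:=\sum_e\pi_e\big(c_e-x_ev_e\,\mathbf 1[t_e>\varepsilon]\big).$$
Each term is nonnegative and is at least $\pi_e(c_e-v_{(K+1)})$. Also $\Psi\ge U$. By (2) and Lemma 4.2,
$$\mathbb E[\mathrm{Alg}]\ \ge\ \mathbb E\big[\Psi+\mathbf 1_{\mathcal E}\,\mathrm{OPT}_K\big]-11\varepsilon Z. \tag{6}$$

**Lemma 4.3.** *Suppose $K=k+r$ with $(k+1)/\varepsilon^2\le r\le\varepsilon Q$. With probability at least $1-10\varepsilon$, either $\Psi\ge Z$ or $\mathcal E$ holds.*

*Proof.* If $V\ge v_{(K+1)}$ and $\mathcal E$ fails, then $\Psi\ge U>Z$. So it suffices to show that $V\ge v_{(K)}$ with the stated probability. We may assume $v_{(K)}>0$.

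In the notation of Lemma 3.3, $\mathbb E s_{k+1}=(k+1)/(K+1)\le\varepsilon^2$. Hence $s_{k+1}\le\varepsilon$ with probability at least $1-\varepsilon$. Suppose that this happens, that the run is calm, and that the conclusion of Lemma 3.3 holds. The total failure probability is at most $\varepsilon+(7r+2)/Q\le10\varepsilon$.

Take $j=1$ in Lemma 3.3. In both cases, (3) gives $U\ge\theta/(QH_1)$. Thus $V\ge2\theta\ge v_{(K)}$. ∎

*Proof of Theorem 1.5(2).* Let $Z:=\mathrm{OPT}_0$, and choose
$$k:=\log^* n,\qquad r:=\lceil(k+1)/\varepsilon^2\rceil,\qquad Q:=\lceil r/\varepsilon\rceil,\qquad K:=k+r.$$
Then $\ell_k=2$, so $H_1\le2Q^{11}$, where $Q=O(\varepsilon^{-3}\log^* n)$. For large enough $C$, the assumption on $B$ implies both (4) and $K\le\varepsilon B$.

By smoothness, the top $K$ green items have total base value at most $\varepsilon Z+KZ/B\le2\varepsilon Z$. So $\mathrm{OPT}_K\ge(1-2\varepsilon)Z$. By Lemma 4.3, we have $\Psi+\mathbf 1_{\mathcal E}\mathrm{OPT}_K\ge(1-2\varepsilon)Z$ with probability at least $1-10\varepsilon$. Now apply (6). ∎

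*Proof of Theorem 1.5(1).* Let $Z:=\mathrm{OPT}_k$, which we may assume is positive. Choose
$$r_0:=\lceil(k+1)/\varepsilon^2\rceil,\qquad R:=\lceil r_0e^{1/\varepsilon}\rceil,\qquad Q:=\lceil R^2/\varepsilon\rceil.$$
These depend only on $k$ and $\varepsilon$, and $H_1\le Q^{11}\ell_k$. So for large enough $C_{k,\varepsilon}$ we have (4), $B\ge R+1$, and $\lfloor\varepsilon B\rfloor\ge QH_1$. The last inequality means that $p_1=1$.

Any $R+1$ items fit in the budget, so $\sum_{j\le R+1}v_{(k+j)}\le Z$. Since $\sum_{r=r_0}^R1/r>1/\varepsilon$, some $r\in[r_0,R]$ satisfies
$$r\cdot v_{(k+r+1)}\le\varepsilon Z .$$
Set $K:=k+r$. Only the analysis uses this choice.

Let $J$ be the number of indices $j\le r$ with $v_{(k+j)}\ge\varepsilon Z/R$. For each $j\le J$, apply Lemma 3.3 with $j$ in the role of $r$. With probability at least $1-(7R^2+2)/Q\ge 1-9\varepsilon$, all these conclusions hold and the run is calm. We then have two cases.

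**Case 1: (a) holds for some $j\le J$.** Some item marked by a rung $m$ has value at least $H_m^3v_{(k+j)}/2$. Since $v_{(K+1)}\le v_{(k+j)}$, inequality (3) gives
$$\Psi\ \ge\ \frac{H_m^3/2-1}{q_mH_m}\,v_{(k+j)}\ \ge\ Q\,v_{(k+j)}\ \ge\ Z .$$

**Case 2: (b) holds for all $j\le J$.** For each $j\le J$, the $j$-th most valuable item marked by rung $1$ has value at least $v_{(k+j)}/(1+1/Q)\ge(1-\varepsilon)v_{(k+j)}$. Each of these items has $\pi_e=1$. Hence
$$\Psi\ \ge\ (1-\varepsilon)\sum_{j\le J}v_{(k+j)}-r\,v_{(K+1)}\ \ge\ \sum_{j\le r}v_{(k+j)}-3\varepsilon Z\ \ge\ Z-\mathrm{OPT}_K-3\varepsilon Z .$$

Together with Lemma 4.3, the two cases show that $\Psi+\mathbf 1_{\mathcal E}\mathrm{OPT}_K\ge(1-3\varepsilon)Z$ with probability at least $1-19\varepsilon$. This quantity is always nonnegative, so (6) completes the proof. ∎

## Appendix

### A Useful Prior Results

Neither the adversary nor the algorithm sees future green arrival times. So, given the history before $t$, a green item that has not yet arrived has its arrival time uniform on $[t,1]$. The standard compensator identity for a single arrival then takes the following form.

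**Fact A.1.** *Let $e$ be green. Let $f\ge0$ be a predictable process, so that $f(t)$ is determined by the history strictly before $t$. Then*
$$\mathbb E f(t_e)=\mathbb E\int_0^1\frac{f(t)\,\mathbf 1[t_e\ge t]}{1-t}\,dt.$$

**Fact A.2 (Uniform order statistics).** *Let $s_1<\dots<s_N$ be the order statistics of $N$ independent uniform points in $[0,1]$. Then $\mathbb Es_j=j/(N+1)$. For $w\in[0,1]$, each of the $N+1$ gaps has length at most $w$ with probability $1-(1-w)^N\le Nw$.*

**Fact A.3 (Chernoff–Hoeffding).** *A sum of independent $[0,1]$ variables with total mean at most $\mu$ exceeds $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$, for $\eta\in(0,1]$. Among $N$ fair bits, the number of zeros is at most $N/2-s$ with probability at most $e^{-2s^2/N}$, for $s\ge0$.*
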